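# Free Exploration by Reordering in Linear Submodular Bandits with a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear submodular bandit, the expected reward of a list does not depend on the order of its items, but the feedback does. We ask how large the budget must be before reordering the list can do all the exploration. For probabilistic coverage with $d$ topics and almost every catalog of $m$ items, the answer is exact. Unless one list is best for all users, bounded regret against the true optimum is achievable if and only if every list that is uniquely best for some user has at least $k=\lceil\log_2(d+1)\rceil$ items. With a fixed order, $d$ items are needed. The same threshold separates $O(\log T)$ from $\Omega(\sqrt T)$ regret when the user's interests change once. We also measure the information in the worst list of a random catalog. It can be as small as $m^{-2k+o(1)}$ with $k$ items. One more item makes it inverse polynomial, with an exponent of $m$ that approaches the optimal value 2 as $d$ grows. A polynomial-time learner then reproduces the offline greedy solution in all but polynomially many steps of an infinite horizon.

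## Introduction

A bandit algorithm normally pays for information. To confirm that its favorite action is best, it must keep trying others, and these trials make its regret grow with the horizon. The payment can be avoided when several actions have equal reward but reveal different things.

Diversified recommendation has many such actions. In linear submodular bandits (Yue and Guestrin 2011), a user's utility is an unknown combination of $d$ known submodular functions, one per topic. The learner shows a list and observes a noisy marginal gain for each item. These gains sum to the value of the set in any order, yet each gain depends on which items came before. Existing greedy algorithms show items in the order of selection, and their analyses do not use this freedom.

The value of the freedom depends on the budget. Yu, Fang, and Tao (2016) imposed a knapsack constraint on each list to model a reader's limited time, so a list may hold far fewer articles than there are topics. One order of $\ell$ articles measures only $\ell$ directions of the unknown vector. This leads to our question: *how long must an affordable list be for its reorderings to make exploration unnecessary?*

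We answer it for the probabilistic coverage model used in both papers. The threshold is $\lceil\log_2(d+1)\rceil$ articles, and we also determine it for every limit on the number of orders (Theorem 1). The main technical difficulty is quantitative. The learner chooses its lists after seeing the catalog, so we bound the information in all lists at once. Such a bound can be superpolynomially small at the threshold, and it is polynomial one article later (Theorem 2). This gives horizon-independent polynomial bounds for a learner that always acts on its current estimate (Theorem 3).

After reviewing earlier work, we define the problem, give two algorithms and state their guarantees. We then discuss news recommendation. The Appendix contains all proofs.

## Related Work

For lists of at most $K$ items, approximation regret of order $\tilde O(d\sqrt{KT})$ is given by Yue and Guestrin (2011) for a cardinality constraint, by Yu, Fang, and Tao (2016) for a knapsack, and by Takemori et al. (2020) for several constraints. Lin, Li, and Chen (2015) obtain gap-dependent $O(\log T)$ regret against the greedy solution. Chen and Crawford (2024) study pure exploration with linear structure, and Nikolaou and Terzi (2026) obtain $\sqrt T$ approximation regret without it. Our bounds apply to the exact optimum, or to the actual greedy solution, and do not grow with $T$ for a fixed user.

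It is well known that regret can be bounded when optimal actions rule out all competing models (Graves and Lai 1997; Lattimore and Munos 2014; see also Slivkins, Xu, and Zuo 2025). In linear bandits, varied contexts can give bounded regret (Hao, Lattimore, and Szepesvári 2020) or make greedy play succeed (Kannan et al. 2018; Bastani, Bayati, and Khosravi 2021). These results use fresh random contexts at every step, whereas our catalog never changes. Our lower bounds apply the usual change of measure and the switching argument of Garivier and Moulines (2011).

The matrix that governs reordering is a Hadamard extension (Gordon and Schulman 2022). Its generic rank in the dense case is essentially due to Allman, Matias, and Rhodes (2009). Smoothed least singular values of such tensor products were studied by Bhaskara et al. (2014) and Anari et al. (2018), mainly for one product of high-dimensional factors. We need about $\log_2 d$ two-dimensional factors and a bound over all choices of them from the catalog. To our knowledge, this bound is new. Its proof borrows the division into sparse and spread vectors from Rudelson and Vershynin (2008). Theorem 3 also uses the isolation idea of Beier and Vöcking (2006).

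## Problem Definition

The arms $E=\{1,\dots,m\}$ have costs $c_a>0$, and $A\subseteq E$ is feasible if $\sum_{a\in A}c_a\le B$. The *catalog* consists of numbers $P_i(a)\in(0,1)$ for the topics $i=1,\dots,d$. Let $F(A)\in\mathbb R^d$ have coordinates

$$F_i(A)=1-\prod_{a\in A}(1-P_i(a)).$$

The learner knows these data but not the *user* $w_*\in(0,1)^d$. At step $t$ it shows a feasible set $A_t$ in some order $a_1,\dots,a_\ell$ and observes, for each $j$,

$$y_{t,j}=w_*^\top\big(F(\{a_1,\dots,a_j\})-F(\{a_1,\dots,a_{j-1}\})\big)+\xi_{t,j}.$$

Each noise term is $R$-sub-Gaussian given the learner's choices so far and all earlier noise. In lower bounds, the noise terms are independent $N(0,R^2)$ with $R>0$.

**Definition 1** (random catalogs). A catalog is *generic* if its entries have a joint density. It is *$\phi$-smooth* if they are independent with densities at most $\phi$. It is *uniform* if $\phi=1$.

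**Definition 2** (contender). A feasible set is a *contender* if it is the unique maximizer of $w^\top F(A)$ for some user $w$.

**Definition 3** (menu). An *$r$-menu* fixes at most $r$ allowed orders for each set. The case $r=1$ is a fixed layout, and $r=\infty$ permits all orders.

Throughout, $\|\cdot\|$ is the Euclidean norm, and

$$k=\lceil\log_2(d+1)\rceil,\qquad D=(16\phi)^k\le(2d)^{4+\log_2\phi}.$$

Thus $D$ is polynomial in $d$ for fixed $\phi$.

### Regret

We compare with an exact optimum $A^*$:

$$\mathrm{Reg}_{w_*}(T)=\mathbb E\sum_{t=1}^T w_*^\top\big(F(A^*)-F(A_t)\big).$$

Dividing by $B$ gives the unit-cost $\alpha$-regret of Yu, Fang, and Tao with $\alpha=1$. We also allow the user to switch, with the times and new values fixed in advance and hidden from the learner. Each summand then refers to the current user and that user's optimum.

## Algorithms

Both algorithms call an offline routine $\mathrm{Solve}(w)$, which returns a feasible set for $w\in[0,1]^d$. Neither adds an exploration bonus.

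### Evaluation of $w_t$

Give each set $A$ a *probe family* $\mathcal S(A)$ of subsets, each of which is a prefix of an allowed order of $A$. For a family $\mathcal S$, put

$$\Sigma(\mathcal S)=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}F(S)F(S)^\top .$$

To *probe* $A_t$, draw $S$ uniformly from $\mathcal S(A_t)$, show all of $A_t$ with $S$ first, and record

$$z_t=\Sigma(\mathcal S(A_t))^{-1}F(S)\sum_{j\le|S|}y_{t,j}.$$

The marginal gains telescope, so $z_t$ has conditional mean $w_*$ whenever the inverse exists. If $\lambda>0$ is a lower bound on the eigenvalues of all matrices used, put $\nu^2=d(d^2+mR^2)/\lambda^2$.

### Algorithm I: Shuffle

At each step $t$:

1. Let $w_t$ be the mean of $z_1,\dots,z_{t-1}$, clipped to $[0,1]^d$. The choice of $w_1$ is arbitrary.
2. Probe $A_t=\mathrm{Solve}(w_t)$.

### Algorithm II: TrackShuffle

This version knows $T$ and selects its averaging window by the method of Lepski (1991). At each step $t$:

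1. For $n<t$, let $I_n$ be the sup-norm ball of radius $\beta_n=\nu\sqrt{2\ln(2dT^2)/n}$ around the mean of $z_{t-n},\dots,z_{t-1}$.
2. Take the largest $n<t$ for which $[0,1]^d\cap I_1\cap\dots\cap I_n$ is nonempty, and choose $w_t$ in this set.
3. Probe $A_t=\mathrm{Solve}(w_t)$.

## Theoretical Analysis

We first locate the threshold, then measure the information available near it, and finally consider efficient solvers.

### Regret Bounds

**Lemma 1.** *For $\rho>0$, the expected number of steps with $\|w_t-w_*\|_\infty\ge\rho$ is at most*

- *$1+4d\nu^2/\rho^2$ for Algorithm I with a fixed user and an infinite horizon;*
- *$1+(J+1)\big(1+8\nu^2\ln(2dT^2)/\rho^2\big)$ for Algorithm II with $J$ switches.*

Define

$$N_r(\ell)=\sum_{j=1}^{\ell}\min\Big\{r,\binom\ell j\Big\}.$$

In particular, $N_1(\ell)=\ell$ and $N_\infty(\ell)=2^\ell-1$.

**Theorem 1.** *A generic catalog almost surely has the following property for all costs, budgets and $r\in\{1,2,\dots,\infty\}$. Suppose there are at least two contenders, and the smallest has $\ell$ arms.*

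*(a) If $N_r(\ell)\ge d$, there are an $r$-menu, probe families and an exact solver with which Algorithm I has bounded regret for every user. Algorithm II has regret $O(\log T)$ under a switch between any two fixed users.*

*(b) If $N_r(\ell)<d$, then for every $r$-menu there is a nonempty open set of users $w$, each with a partner $w'$, such that every policy using the menu satisfies the following.*

- *If $\mathrm{Reg}_{w'}(T)=O(T^\theta)$ for some $\theta<1$, then $\mathrm{Reg}_w(T)=\Omega(\log T)$.*
- *The regret is $\Omega(\sqrt T)$ either for $w$ or for some single switch from $w$ to $w'$.*

The constants here depend on the instance. If there is only one contender, it is optimal for every user.

Contenders are maximal feasible sets. With all orders allowed, exploration is therefore free when $B\ge k\,c_{\max}$ and $m\ge k$. It is never free when $B<k\,c_{\min}$, apart from that trivial case. With a fixed layout, $k$ must be replaced by $d$.

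### Information in the Worst List

The speed of learning from the least informative list of length $\ell\le m$ is measured by

$$\lambda_\ell=\min_{C\subseteq E,\ |C|=\ell}\lambda_{\min}\big(\Sigma(2^C)\big).$$

For $\ell<k$, counting dimensions gives $\lambda_\ell=0$.

**Theorem 2.**

*(a) Fix $k\ge2$ and $d=2^k-1$. For a uniform catalog, $\lambda_k=O(m^{-2k}\log^2m)$ with probability tending to one as $m\to\infty$.*

*(b) For a $\phi$-smooth catalog and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\lambda_{k+1}\ge(mD/\delta)^{-\kappa},$$

*where $\kappa$ is an absolute constant. Moreover, for every $\gamma>0$ there are $d_\gamma,\kappa_\gamma$ such that, if $d\ge d_\gamma$, then with probability at least $1-\delta$,*

$$\lambda_{k+1}\ge(m/\delta)^{-2-\gamma}D^{-\kappa_\gamma}.$$

*(c) For a uniform catalog and any $\ell\le m$, we have $\lambda_\ell\le4\ell^4/m^2$ with probability at least $1/2$.*

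At length $k$, the exponent of $m$ is unbounded as $d$ grows. One extra article brings it arbitrarily close to 2, and no fixed length does better.

### Regret vs Computational Cost

We consider two solvers, both breaking ties by index. The *exact solver* returns a maximal optimal set. The *greedy solver* starts from each feasible seed of at most three arms. It repeatedly adds the affordable arm of largest marginal gain per unit cost until none fits, and it returns the best resulting set. It runs in polynomial time and has ratio $1-1/e$ (Sviridenko 2004).

**Theorem 3.** *Fix the costs, the budget and $w_*$, and suppose every maximal feasible set has at least $k+1$ arms. Draw a $\phi$-smooth catalog. Run Algorithm I with either solver, taking $\mathcal S(A)$ to be all subsets of some $k+1$ arms of $A$. With probability at least $1-\delta$ over the catalog,*

$$\mathbb E\,\big|\{t\ge1:A_t\ne\mathrm{Solve}(w_*)\}\big|\le\left(\frac{mD(1+R)}{\delta\,\min_i w_{*,i}}\right)^{O(1)}.$$

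Each exceptional step loses at most $d$. The exact solver therefore gives polynomial regret, independent of $T$, with no gap assumption. The greedy solver gives the same bound against the value it would earn if it knew $w_*$. Since $2^{k+1}\le4d$, each step takes one solver call and $O(d^3+m)$ further operations.

## Case Study: News Article Recommendation

We report no simulations. Theorem 1 gives the following minimum list lengths for free exploration.

| Topics | 1 order | 2 orders | 10 orders | All orders |
|---|---|---|---|---|
| 100 | 100 | 51 | 11 | 7 |
| 1000 | 1000 | 501 | 101 | 10 |

These figures assume that every article has some chance of covering every topic. For sparse articles, the number of freely observable directions is a matching number.

**Proposition 1.** *Suppose $P_i(a)=0$ outside a set $E_i$, and the remaining entries have a joint density. Almost surely, the dimension of $\mathrm{span}\{F(S):S\subseteq A\}$ equals the largest number of topics that can be assigned distinct nonempty sets $S_i\subseteq A\cap E_i$. If each arm covers at most $s$ topics, this number is at most $(s+1)|A|/2$.*

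The simulations of Yu, Fang, and Tao use three topics per article. There, reordering reveals at most $2|A|$ directions. The exponential gain requires articles with many topics.

## Conclusion and Future Work

For generic coverage features, reordering replaces exploration exactly when every contender has at least $\lceil\log_2(d+1)\rceil$ arms. For smooth catalogs, one more arm makes learning polynomially fast on every list. The exponents of $d$ in our bounds are large, and their best values remain open. It would also be useful to quantify the effect of mild position bias, under which reordering has a small price.

## Appendix: Proofs

### Proof of Lemma 1

Each coordinate of $\Sigma^{-1}F(S)$ has modulus at most $\sqrt d/\lambda$. The observed prefix sum has mean in $[0,d]$ and $R\sqrt m$-sub-Gaussian noise. Conditioning on $S$ and then applying Hoeffding's lemma shows that each coordinate of $z_t-w_*$ is conditionally $\nu$-sub-Gaussian. Hence the mean $\bar z$ of $n$ consecutive estimates for one user satisfies

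$$\Pr(\|\bar z-w_*\|_\infty\ge\rho)\le2d\,e^{-n\rho^2/(2\nu^2)}.$$

Clipping does not increase the error, so summing over $n$ proves the first claim.

For the second, suppose the current user was also present in the previous $n\ge1$ steps. With probability at least $1-1/T$, we have $w_*\in I_1\cap\dots\cap I_n$. Then $w_t\in I_n$, so the error is at most $2\beta_n$. This is below $\rho$ once $n>8\nu^2\ln(2dT^2)/\rho^2$. Sum over the $J+1$ stationary periods. ∎

### Proof of Theorem 1

The polynomials $1-\prod_{a\in S}(1-x_a)$, for $S\ne\emptyset$, are linearly independent because their top monomials differ. Any $n$ of them therefore have a nonsingular evaluation matrix at some $n$ points. A nonzero polynomial almost surely does not vanish at a generic catalog. Thus, almost surely, the vectors $F(S)$ are distinct and

$$F(S_1),\dots,F(S_n)\text{ are independent for all distinct nonempty }S_1,\dots,S_n\text{ with }n\le d.\tag{1}$$

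Next, $r$ orders of an $\ell$-set have at most $\min\{r,\binom\ell j\}$ prefixes of size $j$. This can be attained for all $j$ together. The subset lattice has a partition into chains, each running through all sizes from some $i$ to $\ell-i$ (de Bruijn, Tengbergen, and Kruyswijk 1951). The chains meeting size $j$ are the $\binom\ell j$ longest. Take the $r$ longest chains, or all of them if there are fewer, and extend each to an order. So the maximum number of nonempty prefixes is $N_r(\ell)$, which is nondecreasing in $\ell$.

**(a)** Give each contender such a menu, and let its probe family consist of the prefixes. By (1), each matrix $\Sigma$ is positive definite. Ties occur only on finitely many hyperplanes, so by continuity some contender is optimal at each $w\in[0,1]^d$. Let Solve return one.

There are finitely many feasible sets. For each user $w_*$ there is therefore a $\rho>0$ such that any set optimal at a point within $\rho$ of $w_*$ is also optimal at $w_*$. Now apply Lemma 1.

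**(b)** Let $A$ be a contender of size $\ell$. Let $W$ be the span of $F(S)$ over its allowed prefixes $S$, of which fewer than $d$ are nonempty. The set $\Omega$ of users for whom $A$ is uniquely optimal is open, nonempty and not all of $(0,1)^d$. It has a boundary point $w_0\in(0,1)^d$, where $A$ ties with another feasible set $A'$.

By strict monotonicity, $A'\not\subseteq A$. By (1), the component $v$ of $F(A')$ orthogonal to $W$ is nonzero. Fix $\eta>0$ with $w_0+\eta v\in(0,1)^d$. For every $w\in\Omega$ close enough to $w_0$, the point $w'=w+\eta v$ is a user and

$$w'^\top(F(A')-F(A))=w^\top(F(A')-F(A))+\eta\|v\|^2>0.$$

So for some $\Delta>0$, every set other than $A$ loses at least $\Delta$ under $w$, while $A$ loses at least $\Delta$ under $w'$. Since $v\perp W$, every allowed order of $A$ gives identically distributed feedback under the two users.

Let $Z$ count the steps with $A_t\ne A$. By the chain rule, the divergence between the two laws of the history is at most $K_0\mathbb E_wZ\le K_0\mathrm{Reg}_w(T)/\Delta$ for a constant $K_0$. The Bretagnolle–Huber inequality states that $\mathbb P(G)+\mathbb P'(G^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $G$ (Lattimore and Szepesvári 2020, Theorem 14.2). Taking $G=\{Z\ge T/2\}$ gives

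$$\mathrm{Reg}_w(T)+\mathrm{Reg}_{w'}(T)\ge\frac{\Delta T}4\exp\big(-K_0\mathrm{Reg}_w(T)/\Delta\big),$$

which proves the first claim.

For the second, take $n=\lfloor\sqrt T\rfloor$ disjoint blocks of $n$ consecutive steps. If $\mathrm{Reg}_w(T)<\Delta n/2$, then in some block the policy shows only $A$ with probability at least $1/2$. Switching to $w'$ at the start of that block leaves this probability unchanged. The regret is then at least $\Delta n/2$. ∎

### Proof of Theorem 2

For $C\subseteq E$, let $M_C$ have one row for each nonempty $S\subseteq C$, one column for each topic, and entries

$$M_C(S,i)=\prod_{a\in S}P_i(a)=\sum_{S'\subseteq S}(-1)^{|S'|+1}F_i(S').\tag{2}$$

Inclusion–exclusion also expresses each $F(S)$ as a signed sum of rows. Write $M_{C,I}$ for the columns in $I$. We use the inequalities $D\ge16\phi d$, $D\ge16^k$ and $D\ge2^{(k+3)/2}d$, which follow from $d\le2^k-1$ and $\phi\ge1$.

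For $|A|=k+1$, equation (2) gives $\|M_Ax\|^2\le8^{k+1}\max_{S\subseteq A}(F(S)^\top x)^2$. Consequently,

$$\lambda_{\min}(\Sigma(2^A))\ge\frac{1}{16^{k+1}d}\min_{\|x\|_\infty=1}\|M_Ax\|^2\ge D^{-2}\min_{\|x\|_\infty=1}\|M_Ax\|^2.\tag{3}$$

We will show that $k$ articles leave an approximate kernel of small dimension, that its vectors have many large coordinates, and that one more article excludes all such vectors. The following lemmas assume a $\phi$-smooth catalog.

**Lemma 2.** *Let $h$ be a multilinear polynomial in $j$ catalog entries, with a coefficient of modulus $b>0$. Then $\mathbb E|h|^{-1/2}\le(8\phi)^{j/2}b^{-1/2}$.*

*Proof.* The case $j=0$ is clear. Write $h=\alpha+\beta X$, where $X$ is the last variable, and condition on the others. There is an $x_0$ with $|h|\ge\max(|\alpha|,|\beta|)\,|X-x_0|$: take $x_0=-\alpha/\beta$ if $|\beta|>|\alpha|$, and $x_0=1$ otherwise. Also,

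$$\mathbb E|X-x_0|^{-1/2}\le2\phi\int_0^{1/(2\phi)}u^{-1/2}\,du=\sqrt{8\phi}.$$

Apply induction to whichever of $\alpha,\beta$ contains the given coefficient. ∎

**Lemma 3.** *Let $|C|=j\le k$, $|I|\le2^j-1$ and $s\ge1$. The probability that $M_{C,I}$ has at least $s$ singular values at most $\tau$ is at most $(D^3\tau)^{s/2}$.*

*Proof.* The columns are independent. Any proper subspace has a unit normal with a coordinate of modulus at least $2^{-j/2}$. By Lemma 2, the distance of a column from a fixed proper subspace satisfies $\mathbb E\,\mathrm{dist}^{-1/2}\le D^{1/2}$. In particular, the Gram matrix $G=M_{C,I}^\top M_{C,I}$ is almost surely invertible.

For $J\subseteq I$ of size $s$, expose the columns outside $J$ and then those in $J$ one at a time. Let $V_J$ be the product, over the columns in $J$, of their distances from the span of the earlier columns. Successive conditioning gives $\mathbb EV_J^{-1/2}\le D^{s/2}$.

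By Jacobi's identity, $V_J^{-2}=\det G_{I\setminus J}/\det G$ is the principal minor of $G^{-1}$ on $J$. Thus $\sum_JV_J^{-2}$ is the $s$th elementary symmetric function of the eigenvalues of $G^{-1}$. On the event in question it is at least $\tau^{-2s}$, and so $\sum_JV_J^{-1/2}\ge\tau^{-s/2}$. The last sum has mean at most $d^sD^{s/2}\le D^{3s/2}$. Apply Markov's inequality. ∎

**Lemma 4.** *Let $C,I,s,\tau$ be as in Lemma 3, let $b\notin C$, and let $0<4\eta\le\epsilon\le1$. Except with probability*

$$(D^3\tau)^{s/2}+(D/\eta)^{2s}(D\eta/\epsilon)^n,$$

*every $x\in[-1,1]^I$ with at least $n$ coordinates of modulus at least $\epsilon$ satisfies $\|M_{C\cup\{b\},I}\,x\|>\tau\eta$.*

*Proof.* Condition on the arms in $C$. Let $V$ be the span of the right singular vectors of $M_{C,I}$ with singular value at most $\tau$. By Lemma 3 we may assume $\dim V<s$. The ball of radius $\sqrt d$ in $V$ has an $\eta$-net of size at most $(1+2\sqrt d/\eta)^s\le(D/\eta)^s$.

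Suppose $x$ violates the claim, and put $x'_i=x_iP_i(b)$. Both $M_{C,I}x$ and $M_{C,I}x'$ are subvectors of $M_{C\cup\{b\},I}x$, so $x$ and $x'$ lie within $\eta$ of $V$. They lie within $2\eta$ of net points $y$ and $y'$, respectively. Hence $y$ has $n$ coordinates of modulus at least $\epsilon/2$, and

$$|y_iP_i(b)-y'_i|\le4\eta\quad\text{for all }i\in I.$$

For a fixed such pair, these inequalities hold with probability at most $(16\phi\eta/\epsilon)^n\le(D\eta/\epsilon)^n$. Sum over pairs. ∎

**Lemma 5.** *Let $|C|=k$ and $0<\epsilon\le1$. Except with probability $(D^2/\epsilon)^n(D\epsilon)^k$, every $x$ with $\|x\|_\infty=1$ and at most $n$ nonzero coordinates satisfies $\|M_Cx\|>\epsilon$.*

*Proof.* After a change of sign, a violating $x$ has a coordinate equal to 1. Round the others toward zero to multiples of $\epsilon/d$. The result $y$ is one of at most $(3d^2/\epsilon)^n$ vectors, and $|\sum_iy_iP_i(a)|\le2\epsilon$ for all $a\in C$. For fixed $y$, these $k$ events are independent and each has probability at most $4\phi\epsilon$. ∎

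**Proof of (b).** Let $\mathcal H(n,\epsilon)$ be the event that $\|M_Ax\|>\epsilon$ for all sets $A$ of $k+1$ arms and all $x$ with $\|x\|_\infty=1$ and at most $n$ nonzero coordinates. On this event, for $\epsilon\le1$ and $\|x\|_\infty=1$,

$$\|M_Ax\|\le\epsilon/2\ \Longrightarrow\ x\text{ has more than }n\text{ coordinates of modulus at least }\epsilon/D.\tag{4}$$

Indeed, deleting the smaller coordinates changes $M_Ax$ by at most $2^{(k+1)/2}d\epsilon/D\le\epsilon/2$.

Fix an integer $g\ge50$, and first assume that $k$ is large in terms of $g$. Put

$$Q=(m/\delta)D^{g^6},\qquad n_1=g\lfloor k/g^2\rfloor,\qquad n_2=2g^2k\le d.$$

We use Lemma 4 with $n\in\{n_1,n_2\}$, $s=n/g$, $\tau=Q^{-3/g}$, $\eta=\epsilon Q^{-6/g}$ and $Q^{-1-14/g}\le\epsilon\le1$. Then $D^3\tau\le Q^{-2/g}$, $D/\eta\le Q^2$ and $D\eta/\epsilon\le Q^{-5/g}$. The lemma therefore gives

$$\text{the lower bound }\epsilon Q^{-9/g},\text{ with failure probability at most }2Q^{-n/g^2}.\tag{5}$$

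*Step 1.* Let $\epsilon_1=Q^{-1-3/g}$. Apply Lemma 5 to all $k$-sets. Since $n_1\le k/g$, the event $\mathcal H(n_1,\epsilon_1)$ fails with probability at most

$$(mD^3)^k\epsilon_1^{k(1-1/g)}\le Q^{-k/g}\le1/Q.$$

*Step 2.* Let $j=\lceil\log_2(n_2+1)\rceil\le k$. Apply (5) with $n=n_1$ and $\epsilon=Q^{-1-4/g}\le\epsilon_1/D$ to all $(C,b,I)$ with $|C|=j$ and $|I|=n_2$. There are at most $m^{j+1}d^{n_2}\le Q^{j+1+2k/g^4}$ choices. Since $n_1/g^2\ge k/g^3-1$ and $j=O_g(\log k)$, the total failure probability is at most $1/Q$.

Together with Step 1, this gives $\mathcal H(n_2,\epsilon_2)$ for $\epsilon_2=Q^{-1-13/g}$. To see this, take a violating pair $(A,x)$. By (4), $x$ has $n_1$ coordinates of modulus at least $\epsilon$. Choose $I$ containing its support and $C\cup\{b\}\subseteq A$ to contradict (5).

*Step 3.* Apply (5) with $n=n_2$ and $\epsilon=Q^{-1-14/g}\le\epsilon_2/D$ to all $(C,b)$ with $|C|=k$, taking all topics as $I$. This is allowed because $d\le2^k-1$. The total failure probability is at most $2Q^{k+1-2k}\le1/Q$. Using (4) as before, we obtain $\mathcal H(d,Q^{-1-23/g})$.

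By (3), $\lambda_{k+1}\ge D^{-2}Q^{-2-46/g}$ with probability at least $1-3/Q\ge1-\delta$. Taking $g\ge46/\gamma$ proves the second statement.

Taking $g=50$ proves the first statement for all $k$ above an absolute constant. For the remaining $k$, apply Lemma 3 to all $k$-sets with $s=1$ and $\tau=\delta^2m^{-2k}D^{-3}$. Adding an arm only adds rows, so (3) again gives the claim. ∎

**Proof of (a).** Here $M_C$ is square for $|C|=k$. Regard $h=\det M_C$ as a polynomial in the entries of these $k$ arms. Each topic is a point $x\in(0,1)^k$, with column $(\prod_{a\in S}x_a)_{S\ne\emptyset}$.

Let $\psi(x)=x_1+\dots+x_{k-1}-(k-1)x_k$, and let $H$ be its zero set in $(0,1)^k$. A multilinear polynomial vanishing on $H$ is divisible by $\psi$. It is a constant multiple of $\psi$, since $\psi$ already has degree one in every variable. Hence the columns of points in $H$ span a space of dimension $d-1$.

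Place the first $d-1$ topics in $H$ so that their columns span this space. As a function of the last topic, $h$ is then a nonzero multiple of $\psi$. Place that topic in $H$ too. At the resulting point, $h=0$, the rank is $d-1$, and $\partial h/\partial P_d(a)\ne0$ for each of the $k$ arms. On a small box around it, these derivatives stay bounded away from zero and $\sigma_{\min}(M_C)=O(|h|)$.

Take $k$ disjoint groups of $\lfloor m/k\rfloor$ arms. Let $Z$ count the tuples, with one arm from each group, that lie in the box and satisfy $|h|\le u:=m^{-k}\log m$. Each tuple qualifies with probability $\Theta(u)$, by the implicit function theorem. Conditioned on all but one of its arms, it qualifies with probability $O(u)$. Disjoint tuples are independent, and there are $O(m^{2k-1})$ intersecting pairs. Therefore

$$\mathbb EZ=\Theta(\log m),\qquad \operatorname{Var}Z\le\mathbb EZ+O(m^{2k-1}u^2).$$

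Chebyshev's inequality gives $Z>0$ with probability tending to one. Each $F(S)$ is a signed sum of rows of $M_C$, so a qualifying tuple has $\lambda_{\min}(\Sigma(2^C))=O(u^2)$. ∎

**Proof of (c).** The $\ell$th smallest value of $P_1(a)$ has mean $\ell/(m+1)$, so it is at most $2\ell/m$ with probability at least $1/2$. Every subset $S$ of the corresponding $\ell$ arms then has $F_1(S)\le2\ell^2/m$. Test $\Sigma$ against the first coordinate vector. ∎

### Proof of Theorem 3

By Lemma 1 and Theorem 2(b), it suffices to show that, with probability $1-\delta/2$, Solve is constant on an inverse-polynomial neighborhood of $w_*$.

Maximizing $w^\top F(A)$ is the same as minimizing

$$U_w(A)=\sum_iw_i\prod_{a\in A}(1-P_i(a)).$$

Both $U_w(A)$ and the marginal gains per unit cost are linear in $w$ with positive coefficients. Suppose every choice between distinct alternatives at $w_*$ is won by a factor of at least $1+\epsilon$, where $\epsilon<1$. Then no choice changes when $\|w-w_*\|_\infty\le\epsilon\min_iw_{*,i}/3$. We show that $\epsilon=(\delta/(2md\phi))^{O(1)}$ is possible. Write $U=U_{w_*}$.

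We need one estimate. Let $X\in[0,1]^d$ have independent coordinates with densities at most $\phi$. If $h$ is nondecreasing and homogeneous of degree one on $\mathbb R_+^d$, and $y>0$, then

$$\Pr\big(y\le h(X)\le(1+\epsilon)y\big)\le2d\phi\epsilon.\tag{6}$$

To prove this, multiply the coordinates by $1+2\epsilon$ one at a time. On the event in (6), some multiplication takes $h$ from at most $(1+\epsilon)y$ to above it. Given the other coordinates, this confines the coordinate involved to an interval of length $2\epsilon$.

*Exact solver.* Suppose a feasible $A'\ne A^*$ has $U(A')\le(1+\epsilon)U(A^*)$. By strict monotonicity there is an arm $a\in A^*\setminus A'$. The minima of $U$ over feasible sets with and without $a$ then lie, in that order, within a factor $1+\epsilon$. The first is a nondecreasing homogeneous function of $(1-P_i(a))_i$, and the second does not depend on this vector. By (6), the total probability is at most $2md\phi\epsilon$.

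*Greedy solver.* Call a catalog *regular* if all its entries lie in $[\zeta,1-\zeta]$ and every greedy step, from every seed, is won by a factor of at least $1+\zeta$.

Fix a seed and an arm $a$ outside it. Until $a$ is selected, the run agrees with the run in which $a$ is deleted, and the latter is independent of $(P_i(a))_i$. Apply (6) to the gain per unit cost of $a$ at each step of that run. There are $O(m^3)$ seeds, so the catalog is regular except with probability $O(m^5d\phi\zeta)$. In a regular catalog, changing one entry by at most $\zeta^2/3$ changes every marginal gain by a factor within $1\pm\zeta/3$, and so changes no run.

It remains to compare the final sets. Suppose two seeds produce distinct sets with

$$U(A')\le U(A)\le(1+\epsilon)U(A').\tag{7}$$

Both sets are maximal, so there is an arm $a\in A\setminus A'$. Some topic $i$ contributes at least $U(A)/d$ to $U(A)$. As a function of $P_i(a)$, the quantity $U(A)$ is therefore affine with slope of modulus at least $U(A')/d$, while $U(A')$ is constant.

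Fix the two seeds, $a$, $i$ and all other entries. Divide the range of $P_i(a)$ into $O(\zeta^{-2})$ intervals of length at most $\zeta^2/3$. Within one interval, all regular catalogs give the same $A$ and $A'$. The values satisfying (7) and the slope condition occupy length at most $d\epsilon$ in that interval. Summing over all choices, the probability of a regular catalog satisfying (7) is $O(m^7d^2\phi\epsilon/\zeta^2)$. Choose $\zeta$, and then $\epsilon$, to make each of the two failure probabilities at most $\delta/4$. ∎

### Proof of Proposition 1

By (2), the dimension is the rank of $M_A$. Its entry $(S,i)$ is a nonzero monomial exactly when $S\subseteq E_i$. In the expansion of any minor, different permutations give different monomials, because a monomial determines the set assigned to each topic. No cancellation occurs, so almost surely the rank is the stated matching number.

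If $n$ topics are matched, at most $|A|$ of their sets are singletons. Hence $2n-|A|\le\sum_i|S_i|\le s|A|$. ∎
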